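\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\divv}{div}

\title[Ascent-descent dynamics and exponential weights]{On Wasserstein
ascent-descent dynamics and the use of exponential weights to analyze them}
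\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give short proofs of the three main theorems of Garc\'ia Trillos and
Garc\'ia Trillos on ascent-descent dynamics for adversarial learning. These are
the convergence of the particle system to its mean-field limit, and the
approximate Nash property of time averages in the nonconvex-nonconcave and
nonconvex-concave settings. The conditional expectation in the adversary's
equation is the logarithmic derivative of a normalizing constant, and can
therefore be integrated in closed form. The mean-field limit then follows from
one Lipschitz estimate, and the Nash property from a lower bound on that
constant.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The problem}

Garc\'ia Trillos and Garc\'ia Trillos \cite{GG} model adversarial training by
the game
\begin{equation}\label{game}
 \min_{\nu\in\PP(\Theta)}\ \max_{\pi\in\PP_\mu}\ \UU(\pi,\nu).
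\end{equation}
The parameter space $\Theta\subset\R^d$ and the data space $\Z\subset\R^{d'}$
are compact domains with Lipschitz boundaries, $\mu\in\PP(\Z)$ is the data
distribution, and $\PP_\mu$ is the set of $\pi\in\PP(\Z^2)$ with first marginal
$\mu$. The learner chooses $\nu$. The adversary replaces a data point $z$ by a
point $\tilde z$ drawn from $\pi(\cdot|z)$. A pair in
$\PP_\mu\times\PP(\Theta)$ is an $\epsilon$-Nash equilibrium of \eqref{game} if
\[
 \Gap(\pi,\nu):=\sup_{\pi^*\in\PP_\mu}\UU(\pi^*,\nu)
 -\inf_{\nu^*\in\PP(\Theta)}\UU(\pi,\nu^*)\le\epsilon .
\]
The paper \cite{GG} introduces a particle method for this game, identifies its
mean-field limit, and shows that the limit produces $\epsilon$-Nash equilibria.
Our purpose is to obtain these results by a shorter and more elementary route.

We write $\ip p\varphi=\int\varphi\,dp$. A state is a pair $m=(\pi,\nu)$ in
$\mathcal S=\PP(\Z^2)\times\PP(\Theta)$, and states are compared with
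\[
 \W(m,m')=W_1(\pi,\pi')+W_1(\nu,\nu'),
\]
where $W_1$ is the $1$-Wasserstein distance for the Euclidean metric. The first
variation $\UU_\pi(m;z,\tilde z)$ satisfies
$\frac{d}{d\tau}\big|_{0^+}\UU(\pi+\tau(\pi^*-\pi),\nu)
=\ip{\pi^*-\pi}{\UU_\pi(m;\cdot)}$ for all $\pi^*$, and $\UU_\nu(m;\theta)$ is
its analogue in $\nu$.

\subsection{The dynamics}

Given locally integrable rates $a_t,b_t\ge0$ and constants
$\kappa,\hat\kappa>0$, consider
\begin{equation}\label{pde}
\begin{cases}
 \partial_t\pi_t=-a_t\divv_{\tilde z}(\pi_t\nabla_{\tilde z}\UU_\pi)
   +\kappa\,\pi_t\big(\UU_\pi-\int\UU_\pi\,d\pi_t(\cdot|z)\big),\\[2pt]
 \partial_t\nu_t=b_t\divv_\theta(\nu_t\nabla_\theta\UU_\nu)
   -\hat\kappa\,\nu_t\big(\UU_\nu-\int\UU_\nu\,d\nu_t\big),
\end{cases}
\end{equation}
with the first variations evaluated at $m_t=(\pi_t,\nu_t)$. A \emph{solution} is
a continuous curve in $\mathcal S$ that satisfies \eqref{pde} weakly, against
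smooth functions of time and space that need not vanish on the boundary. For a
learning rate $\eta_t\ge0$, two choices are studied in \cite{GG}:
\begin{align}
 &a_t=b_t=\eta_t,\qquad \hat\kappa=\kappa; \label{equal}\\
 &a_t=1,\qquad b_t=\eta_t/K,\qquad \hat\kappa=\kappa/K\qquad(K\ge1). \label{slow}
\end{align}

The particle system for \eqref{equal} has states $m_t^N=(\pi^N_t,\nu^N_t)$, where
\[
 \pi^N_t=\frac1N\sum_{i=1}^N\omega^i_t\,\delta_{(Z^i,\tilde Z^i_t)},\qquad
 \nu^N_t=\frac1N\sum_{i=1}^N\alpha^i_t\,\delta_{\vartheta^i_t}.
\]
Each family of initial weights is nonnegative and has average one. The points
$Z^i$ do not move, and
\begin{equation}\label{ode}
\begin{aligned}
 \tfrac d{dt}\tilde Z^i_t&=\eta_t\nabla_{\tilde z}\UU_\pi(m^N_t;Z^i,\tilde Z^i_t),\\
 \tfrac d{dt}\omega^i_t&=\kappa\,\omega^i_t\big(\UU_\pi(m^N_t;Z^i,\tilde Z^i_t)
      -\ip{\pi^N_t(\cdot|Z^i)}{\UU_\pi(m^N_t;Z^i,\cdot)}\big),\\
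 \tfrac d{dt}\vartheta^i_t&=-\eta_t\nabla_\theta\UU_\nu(m^N_t;\vartheta^i_t),\\
 \tfrac d{dt}\alpha^i_t&=-\kappa\,\alpha^i_t\big(\UU_\nu(m^N_t;\vartheta^i_t)
      -\ip{\nu^N_t}{\UU_\nu(m^N_t;\cdot)}\big).
\end{aligned}
\end{equation}
Zero weights stay zero. By the chain rule, $m^N$ is a solution of \eqref{pde}.

\subsection{Main results}

Theorems \ref{thm1}, \ref{thm2} and \ref{thm3} below correspond to Theorems 1.8,
1.16 and 1.21 of \cite{GG}. We always refer to the January 2023 version of that
paper. Remark \ref{rem:compare} records two necessary corrections to its printed
hypotheses. The next two assumptions are in force throughout.

\begin{assumption}\label{as:reg}
Each of $\UU$, $\UU_\pi$, $\UU_\nu$, $\nabla_{\tilde z}\UU_\pi$ and
$\nabla_\theta\UU_\nu$ is bounded in norm by $M$, and is $L$-Lipschitz in each of
the variables $m,z,\tilde z,\theta$ on which it depends.
\end{assumption}

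\begin{assumption}\label{as:in}
The velocities $\nabla_{\tilde z}\UU_\pi(m;z,\cdot)$ and
$-\nabla_\theta\UU_\nu(m;\cdot)$ point into $\Z$ and $\Theta$, respectively, for
all $m$ and $z$. Here a field $V$ is said to point into $E$ if
$\dist(x+\tau V(x),E)=o(\tau)$ as $\tau\downarrow0$ for each $x\in\partial E$.
\end{assumption}

Assumption \ref{as:in} serves only to keep trajectories in the domains; see
Appendix \ref{app:in}.

Initial data are described in \cite{GG} by joint laws of positions and weights.
For a probability measure $\gamma$ on pairs $(x,\omega)$ with $\omega\ge0$, set
$\ip{\F\gamma}\varphi=\int\omega\varphi(x)\,d\gamma$. Let
\[
 \gamma^N_0=\frac1N\sum_{i=1}^N\delta_{(Z^i,\tilde Z^i_0,\omega^i_0)},\qquad
 \sigma^N_0=\frac1N\sum_{i=1}^N\delta_{(\vartheta^i_0,\alpha^i_0)},
\]
and let $\mu^N$ be the first marginal of $\pi_0^N=\F\gamma^N_0$. We use $\Gamma$
for sets of couplings and $\Gamma_{\rm Opt}$ for the $W_1$-optimal ones.

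\begin{theorem}[Mean-field limit]\label{thm1}
Use the rates \eqref{equal}. Let $\gamma_0,\sigma_0$ be probability measures with
$\pi_0:=\F\gamma_0\in\PP_\mu$ and $\nu_0:=\F\sigma_0\in\PP(\Theta)$. Then
\eqref{pde} has a unique solution $(\pi_t,\nu_t)$ starting at $(\pi_0,\nu_0)$.
Suppose that the initial weights in \eqref{ode} are at most $D$, for a constant
$D$ independent of $N$, that $W_1(\mu^N,\mu)\to0$ and
$W_1(\sigma_0^N,\sigma_0)\to0$, and that
\[
 e_N:=\inf_{\upsilon\in\Gamma_{\rm Opt}(\mu,\mu^N)}
 \int W_1\big(\gamma_0(\cdot|z),\gamma^N_0(\cdot|z')\big)\,d\upsilon(z,z')
 \longrightarrow0 .
\]
Then, for every $T>0$,
\[
 \sup_{t\in[0,T]}\big\{W_1(\pi^N_t,\pi_t)+W_1(\nu^N_t,\nu_t)\big\}\longrightarrow0 .
\]
\end{theorem}

For random initial data, the theorem applies to each realization that satisfies
its hypotheses.

\begin{remark}[Comparison of hypotheses]\label{rem:compare}
The condition $W_1(\mu^N,\mu)\to0$ is used in the proof in \cite{GG}, but is
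missing from the statement there. It follows from the conclusion at $t=0$, so
adding it excludes no case in which the conclusion holds. It cannot be omitted:
if $\gamma_0=\mu\otimes\delta_y\otimes\delta_1$ and every particle starts at
$(z_*,y,1)$ with $z_*\in\operatorname{supp}\mu$, then $e_N=0$ while
$\mu^N=\delta_{z_*}$.

Also, Assumption 1.6 of \cite{GG} is printed with $+\nabla_\theta\UU_\nu$. Its
stated purpose is to confine the descent dynamics to $\Theta$, and this requires
the sign in Assumption \ref{as:in}.

We do not need the hypothesis $Z^i\in\operatorname{supp}\mu$ of \cite{GG}.
\end{remark}

The other two results concern the averages
$\bar\pi_t=\frac1t\int_0^t\pi_s\,ds$ and $\bar\nu_t=\frac1t\int_0^t\nu_s\,ds$.

\begin{assumption}\label{as:cc}
$\UU$ is concave in $\pi$ and convex in $\nu$ along linear interpolations, and
$\bar\eta:=\lim_{t\to\infty}\frac1t\int_0^t\int_0^s\eta_\tau\,d\tau\,ds$ is finite.
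\end{assumption}

The inner integral is nondecreasing in $s$, so
$\bar\eta=\int_0^\infty\eta_\tau\,d\tau$. Lipschitz domains satisfy a uniform
interior cone condition. Hence there is $k_0>0$ such that
\begin{equation}\label{cone}
 |B(x,r)\cap E|\ge k_0r^n\qquad(x\in E,\ 0<r\le1)
\end{equation}
for both $(E,n)=(\Theta,d)$ and $(E,n)=(\Z,d')$. Given $k>0$, put
\[
 R_n(\tau)=\frac{L+n\log\tau-\log(kk_0)}{\tau}\qquad(\tau\ge1),
\]
and note that $R_n(\tau)\to0$ as $\tau\to\infty$.

\begin{theorem}[Approximate Nash equilibria]\label{thm2}
Let Assumption \ref{as:cc} hold, and let $(\pi_t,\nu_t)$ solve \eqref{pde} with
the rates \eqref{equal}. Suppose that $\pi_0\in\PP_\mu$ and that, for some $k>0$,
we have $\nu_0\ge k\,d\theta$ and $\pi_0(\cdot|z)\ge k\,d\tilde z$ for
$\mu$-a.e.\ $z$. Then, for $\kappa t\ge1$,
\[
 \Gap(\bar\pi_t,\bar\nu_t)\le 2LM\bar\eta+R_{d'}(\kappa t)+R_d(\kappa t).
\]
In particular, if $2LM\bar\eta<\epsilon$, then $(\bar\pi_t,\bar\nu_t)$ is an
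$\epsilon$-Nash equilibrium for all large $t$.
\end{theorem}

The last condition is weaker than the condition $4(L+M)^2\bar\eta<\epsilon$ of
\cite{GG}.

\subsubsection{The case of a strongly concave adversary}

The lower bound on $\pi_0$ can be exchanged for a Polyak--\L ojasiewicz
inequality.

\begin{assumption}\label{as:pl}
There is $\lambda>0$ such that, for all $m=(\pi,\nu)\in\PP_\mu\times\PP(\Theta)$,
\[
 \ip\pi{|\nabla_{\tilde z}\UU_\pi(m;\cdot)|^2}\ge
 \lambda\Big(\sup_{\pi^*\in\PP_\mu}\UU(\pi^*,\nu)-\UU(\pi,\nu)\Big).
\]
\end{assumption}

\begin{theorem}\label{thm3}
Let Assumptions \ref{as:cc} and \ref{as:pl} hold, and let $(\pi_t,\nu_t)$ solve
\eqref{pde} with the rates \eqref{slow}. Suppose that $\pi_0\in\PP_\mu$ and that
$\nu_0\ge k\,d\theta$ for some $k>0$. Then, for $\kappa t\ge K$,
\begin{equation}\label{bound3}
 \Gap(\bar\pi_t,\bar\nu_t)\le\frac{2M+M^2\bar\eta/K}{\lambda t}
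 +\frac{\kappa M^2}{\lambda K}+\frac{LM\bar\eta}K+R_d\Big(\frac{\kappa t}K\Big).
\end{equation}
In particular, for each $\epsilon>0$ there are $K_0,r_0,r_1,t_0>0$ such that the
gap is at most $\epsilon$ whenever $K\ge K_0$, $\bar\eta/K\le r_1$ and
$t\ge\max\{t_0,K/r_0\}$.
\end{theorem}

\subsection{Literature review}

The closest work is \cite{GG}, which contains the only earlier proofs of these
theorems that we know. It extends the analysis of bilinear games by
Domingo-Enrich, Jelassi, Mensch, Rotskoff and Bruna \cite{DE}, whose long-time
argument follows Chizat \cite{Ch}. Mean-field limits with evolving weights are
also studied by Pouradier Duteil \cite{PD}. The dynamics in \cite{DE,Ch,PD} have
no prescribed marginal and hence no conditional term.

The tools we use are known. Solving a transport equation with growth along
characteristics is classical; see Maniglia \cite{Ma}, and
\cite[Proposition 2.4]{Ch} for a discrete-time version. Trading a centering term
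for a normalizing constant is standard for Feynman--Kac flows \cite{DM} and
Fisher--Rao flows \cite{DP}. Deriving a mean-field limit from stability in the
initial data is Dobrushin's method \cite{Do}, and the distance we put on initial
data is the nested, or adapted, Wasserstein distance \cite{PP,BBBE}. Lemma
\ref{lem:regret} adapts the usual regret bound for exponential weights to moving
points; see Sorin \cite{So} for continuous time, and Krichene, Balandat, Tomlin
and Bayen \cite{KBTB} for a continuum of actions. The passage from regret to
equilibria is as in Freund and Schapire \cite{FS}. In Theorem \ref{thm3} we keep
from \cite{GG} the idea of following $\UU$ along the flow.

Our contribution is to apply the normalized formula separately at each data point
$z$, and to base the whole analysis on it. This removes the two long parts of the
argument in \cite{GG}.

The first concerns conditional distributions, which are not continuous in $W_1$.
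To handle them, \cite{GG} works with laws on lifted path spaces, carries an
additional distance between conditionals through the fixed point argument,
compares conditionals at different points $z$, and introduces an intermediate
particle system. Our fixed point map involves conditionals only at time zero. It
is a contraction for ordinary $W_1$, and the estimate that shows this also gives
the mean-field limit.

The second is a relative entropy inequality for an auxiliary flow, on which the
long-time results of \cite{GG} rest. It is proved there through a particle system
with extra weights, a two-level sampling scheme, propagation of chaos and lower
semicontinuity, and is then applied to smoothed competitors. We replace all of
this by restricting one positive integral to a ball.

No result of \cite{GG} is used below. Beyond basic measure theory and ODE theory,
we need only the following facts \cite[Chapter 6]{Vi}. On the probability
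measures over a compact metric space, $W_1$ is a complete metric, it metrizes
weak convergence, and $W_1(p,p')$ is the supremum of $\ip{p-p'}\varphi$ over
$1$-Lipschitz $\varphi$.

\subsection{Outline}

Section \ref{sec:formula} derives the formula for the dynamics. Section
\ref{sec:mf} proves Theorem \ref{thm1}. Section \ref{sec:long}, which does not
depend on section \ref{sec:mf}, proves Theorems \ref{thm2} and \ref{thm3}. We
conclude in section \ref{sec:end}. Two routine verifications are in the appendix.

\section{Exponential weights interpretation of the dynamics}\label{sec:formula}

\subsection{A single player}

Let $E$ be $\Z$ or $\Theta$, and fix rates $(a,\kappa)$ and a horizon $T$. Call
$f:[0,T]\times E\to\R$ a \emph{reward} if $f$ and its spatial gradient $\nabla f$
are continuous, bounded by $M$ and $L$-Lipschitz in space, and each $\nabla f_t$
points into $E$. A reward defines trajectories in $E$ and weights by
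\[
 X_t(x)=x+\int_0^ta_s\nabla f_s(X_s(x))\,ds,\qquad
 w_t(x)=\exp\Big(\kappa\int_0^tf_s(X_s(x))\,ds\Big).
\]
For $p\in\PP(E)$, define the probability measure $p_t=G_t[f,p]$ by
\begin{equation}\label{gibbs}
 \ip{p_t}\varphi=\frac{\ip p{w_t\,\varphi(X_t)}}{\ip p{w_t}} .
\end{equation}
Since $\partial_tw_t=\kappa f_t(X_t)w_t$, the logarithmic derivative of the
denominator is $\kappa\ip{p_t}{f_t}$. Therefore
\begin{equation}\label{partition}
 \ip p{w_t}=\exp\Big(\kappa\int_0^t\ip{p_s}{f_s}\,ds\Big).
\end{equation}
For $\varphi$ of class $C^1$, the function \eqref{gibbs} is absolutely continuous
in $t$, and the quotient rule gives
\begin{equation}\label{weak}
 \frac d{dt}\ip{p_t}\varphi
 =a_t\ip{p_t}{\nabla f_t\cdot\nabla\varphi}+\kappa\Cov_{p_t}(f_t,\varphi)
 \quad\text{for a.e.\ }t,
\end{equation}
where $\Cov_p(f,\varphi)=\ip p{f\varphi}-\ip pf\ip p\varphi$.

\subsection{The two players}

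Let $m\in C([0,T];\mathcal S)$ be any curve, with $m_0=(\pi_0,\nu_0)$ and
$\pi_0\in\PP_\mu$. It determines the rewards
\[
 f^z_t=\UU_\pi(m_t;z,\cdot)\quad(z\in\Z),\qquad g_t=-\UU_\nu(m_t;\cdot).
\]
We always use the rates $(a,\kappa)$ with $f^z$ and $(b,\hat\kappa)$ with $g$.
Write $X^z,w^z$ for the trajectories and weights of $f^z$, and define
\begin{equation}\label{Phi}
 \Phi(m)_t=\Big(\mu(dz)\,G_t[f^z,\pi_0(\cdot|z)](d\tilde z),\ \ G_t[g,\nu_0]\Big).
\end{equation}
Both $X^z_t(\tilde z)$ and $w^z_t(\tilde z)$ are continuous in $(t,z,\tilde z)$.
Thus the kernel in \eqref{Phi} is measurable, and $\Phi(m)$ is a continuous curve
starting at $m_0$. The definition does not use the conditionals of $\pi_t$ for
$t>0$.

\begin{proposition}\label{prop:fix}
A curve $m$ solves \eqref{pde} on $[0,T]$ if and only if $\Phi(m)=m$.
\end{proposition}

\begin{proof}
If $\Phi(m)=m$, then \eqref{weak} for $g$ is the equation for $\nu$, and
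\eqref{weak} for $f^z$, integrated against $\mu$, is the equation for $\pi$. A
time-dependent test function only adds the term $\partial_t\varphi$.

Conversely, let $m$ be a solution. Testing with functions of $z$ alone shows that
$\pi_t\in\PP_\mu$ for all $t$. With $c_s(z)=\kappa\ip{\pi_s(\cdot|z)}{f^z_s}$, we
have
\begin{equation}\label{char}
 \ip{\pi_t}\varphi=\int e^{-\int_0^tc_s(z)\,ds}\,w^z_t(\tilde z)\,
 \varphi\big(z,X^z_t(\tilde z)\big)\,d\pi_0(z,\tilde z).
\end{equation}
For particles, and for any solution built from trajectories as in \cite{GG},
this is the result of integrating the linear equation for $\omega$ in
\eqref{ode}. Appendix \ref{app:weak} checks it for an arbitrary weak solution.
Taking $\varphi=\varphi(z)$ in \eqref{char} and using $\pi_t\in\PP_\mu$, we find
\[
 e^{\int_0^tc_s(z)\,ds}=\ip{\pi_0(\cdot|z)}{w^z_t}\qquad\text{for $\mu$-a.e.\ }z .
\]
So \eqref{char} says that $\pi_t$ is the first component of $\Phi(m)_t$. The same
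argument without the variable $z$ applies to $\nu_t$.
\end{proof}

For a solution we henceforth use the version
$\pi_t(\cdot|z)=G_t[f^z,\pi_0(\cdot|z)]$ of the conditionals.

\section{From a stability estimate to the mean-field limit}\label{sec:mf}

In this section $C$ denotes constants that depend only on $T,L,M$, the rates and
the domains, and $h_t=1+a_t+b_t$. For $\pi\in\PP_\mu$ and $\pi'\in\PP_{\mu'}$,
the adapted distance is
\[
 \AW(\pi,\pi')=\inf_{\upsilon\in\Gamma(\mu,\mu')}
 \int\Big\{|z-z'|+W_1\big(\pi(\cdot|z),\pi'(\cdot|z')\big)\Big\}\,d\upsilon(z,z').
\]
It satisfies $W_1\le\AW$, because for $1$-Lipschitz $\varphi$ the integrand is at
least $\ip{\pi(\cdot|z)}{\varphi(z,\cdot)}-\ip{\pi'(\cdot|z')}{\varphi(z',\cdot)}$.

The following inequality will handle both the dynamics and the initial data.

\begin{lemma}\label{lem:weighted}
Let $(Y,w)$ and $(Y',w')$ be random variables in $E\times[0,\infty)$ on one
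probability space, with $\E[w],\E[w']\in(0,\infty)$. Define the weighted law $q$
by $\ip q\varphi=\E[w\varphi(Y)]/\E[w]$, and $q'$ likewise. Then
\[
 \E[w]\,W_1(q,q')\le\E\big[w'|Y-Y'|\big]+\diam(E)\,\E|w-w'| .
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be $1$-Lipschitz. After subtracting a constant,
$\ip{q'}\varphi=0$, and then $|\varphi|\le\diam(E)$. The claim follows from
\[
 \E[w]\,\ip{q-q'}\varphi=\E[w\varphi(Y)-w'\varphi(Y')]
 =\E[w'(\varphi(Y)-\varphi(Y'))]+\E[(w-w')\varphi(Y)].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stab}
For all $m,m'\in C([0,T];\mathcal S)$ and $t\le T$,
\begin{equation}\label{stab}
 \W\big(\Phi(m)_t,\Phi(m')_t\big)\le C\Big(\AW(\pi_0,\pi_0')+W_1(\nu_0,\nu_0')
 +\int_0^th_s\W(m_s,m'_s)\,ds\Big).
\end{equation}
\end{lemma}

\begin{proof}
Take two rewards $f,f'$ with the same rates, and put
$\delta_s=\|f_s-f'_s\|_\infty+\|\nabla f_s-\nabla f'_s\|_\infty$. Their weights
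lie in $[e^{-\kappa MT},e^{\kappa MT}]$. Gronwall's inequality and the mean value
theorem give
\begin{align*}
 |X_t(x)-X'_t(x')|&\le e^{L\int_0^Ta_s\,ds}\Big(|x-x'|+\int_0^ta_s\delta_s\,ds\Big),\\
 |w_t(x)-w'_t(x')|&\le\kappa e^{\kappa MT}\int_0^t\big(L|X_s(x)-X'_s(x')|+\delta_s\big)\,ds .
\end{align*}
Draw $(x,x')$ from an optimal coupling of $p$ and $p'$. Lemma
\ref{lem:weighted}, applied to $(X_t(x),w_t(x))$ and $(X'_t(x'),w'_t(x'))$, yields
\begin{equation}\label{single}
 W_1\big(G_t[f,p],G_t[f',p']\big)\le C\Big(W_1(p,p')+\int_0^th_s\delta_s\,ds\Big).
\end{equation}
For the learner's rewards, $\delta_s\le2L\W(m_s,m'_s)$, so \eqref{single} bounds
the distance between the second components in \eqref{stab}. For the adversary's
rewards at $z$ and $z'$, we have $\delta_s\le2L(|z-z'|+\W(m_s,m'_s))$. Use
\eqref{single} with $p=\pi_0(\cdot|z)$ and $p'=\pi'_0(\cdot|z')$, add $|z-z'|$ to
both sides, integrate against a coupling of the first marginals, and take the
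infimum. This bounds the $\AW$ distance between the first components, and hence
their $W_1$ distance.
\end{proof}

\subsection{Existence, uniqueness and stability}

\begin{proposition}\label{prop:wp}
Each initial state gives a unique solution of \eqref{pde} on $[0,\infty)$. Any
two solutions satisfy
\begin{equation}\label{dob}
 \sup_{t\le T}\W(m_t,m'_t)\le C\big(\AW(\pi_0,\pi'_0)+W_1(\nu_0,\nu'_0)\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $H_t=C\int_0^th_s\,ds$, with $C$ from \eqref{stab}. The continuous curves on
$[0,T]$ with a given initial state form a complete space under the metric
$\sup_te^{-2H_t}\W(m_t,m'_t)$. Since
$C\int_0^th_se^{2H_s}ds\le\frac12e^{2H_t}$, estimate \eqref{stab} shows that
$\Phi$ contracts this metric by the factor $\frac12$. By Proposition
\ref{prop:fix}, there is a unique solution on $[0,T]$, for every $T$. For two
fixed points, \eqref{stab} and Gronwall's inequality give \eqref{dob}.
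\end{proof}

For empirical initial data, the fixed point also provides the trajectories in
\eqref{ode}. Indeed, with $z=Z^i$, they are $\tilde Z^i_t=X^z_t(\tilde Z^i_0)$
and $\omega^i_t=\omega^i_0w^z_t(\tilde Z^i_0)/\ip{\pi^N_0(\cdot|z)}{w^z_t}$, and
similarly for the learner.

\subsection{Convergence of the particles}

\begin{proof}[Proof of Theorem \ref{thm1}]
Both $m^N$ and $m$ solve \eqref{pde}, so by Proposition \ref{prop:wp} it suffices
to compare their initial states. Apply Lemma \ref{lem:weighted} to couplings of
$\sigma_0$ and $\sigma^N_0$, with the particles as the primed variables. Since
$\E[w]=1$ and $w'\le D$,
\[
 W_1(\nu_0,\nu^N_0)\le(D+\diam\Theta)\,W_1(\sigma_0,\sigma^N_0)\longrightarrow0 .
\]
Next let $\bar\omega(z)=\int\omega\,d\gamma_0(\tilde z,\omega|z)$. As
$\F\gamma_0=\pi_0$, this is the density of $\mu$ with respect to the $z$-marginal
of $\gamma_0$. Hence, for $\mu$-a.e.\ $z$, we have $0<\bar\omega(z)<\infty$, and
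$\pi_0(\cdot|z)$ is the weighted law associated with $\gamma_0(\cdot|z)$. The same
holds for $\pi_0^N$ and $\gamma_0^N$ at each atom $z'$ of $\mu^N$. By Lemma
\ref{lem:weighted} again,
\[
 \bar\omega(z)\,W_1\big(\pi_0(\cdot|z),\pi^N_0(\cdot|z')\big)
 \le(D+\diam\Z)\,W_1\big(\gamma_0(\cdot|z),\gamma^N_0(\cdot|z')\big).
\]
Fix $\delta>0$. Use this bound where $\bar\omega\ge\delta$, and the bound
$W_1\le\diam\Z$ elsewhere. Integrating against
$\upsilon\in\Gamma_{\rm Opt}(\mu,\mu^N)$ and taking the infimum, we obtain
\[
 \AW(\pi_0,\pi^N_0)\le W_1(\mu,\mu^N)+\frac{D+\diam\Z}{\delta}\,e_N
 +\diam(\Z)\,\mu(\{\bar\omega<\delta\}).
\]
Let $N\to\infty$ and then $\delta\to0$. It follows that
$\AW(\pi_0,\pi_0^N)\to0$, and \eqref{dob} finishes the proof.
\end{proof}

\section{Time averages and approximate Nash equilibria}\label{sec:long}

We first compare a single player with any fixed point of $E$.

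\begin{lemma}\label{lem:regret}
Let $f$ be a reward on $E\subset\R^n$, let $p_t=G_t[f,p]$ with $p\ge k\,dx$, and
suppose that $\bar a=\int_0^\infty a_s\,ds<\infty$. Then, for all $x\in E$ and
$\kappa t\ge1$,
\[
 \frac1t\int_0^t\big(f_s(x)-\ip{p_s}{f_s}\big)\,ds\le LM\bar a+R_n(\kappa t).
\]
\end{lemma}

\begin{proof}
Let $0<r\le1$. A trajectory starting in $B(x,r)\cap E$ stays within distance
$r+M\bar a$ of $x$. Restrict the integral $\ip p{w_t}$ in \eqref{partition} to
this set. By \eqref{cone},
\[
 \exp\Big(\kappa\int_0^t\ip{p_s}{f_s}\,ds\Big)\ge
 kk_0r^n\exp\Big(\kappa\int_0^tf_s(x)\,ds-\kappa tL(r+M\bar a)\Big).
\]
Take logarithms, divide by $\kappa t$, and choose $r=1/(\kappa t)$.
\end{proof}

Now let $m$ solve \eqref{pde} with $\pi_0\in\PP_\mu$, and let Assumption
\ref{as:cc} hold. Jensen's inequality applies to the time averages, because they
are limits of Riemann sums and $\UU$ is continuous. It gives
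$\Gap(\bar\pi_t,\bar\nu_t)\le\I_\pi+\I_\nu$, where
\[
 \I_\pi=\sup_{\pi^*\in\PP_\mu}\frac1t\int_0^t\big(\UU(\pi^*,\nu_s)-\UU(m_s)\big)ds,\qquad
 \I_\nu=\sup_{\nu^*\in\PP(\Theta)}\frac1t\int_0^t\big(\UU(m_s)-\UU(\pi_s,\nu^*)\big)ds .
\]
A concave function lies below its tangents, and a convex one above them. Since
$\pi^*$ and $\pi_s$ have the same first marginal, this reads
\begin{align}
 \UU(\pi^*,\nu_s)-\UU(m_s)&\le
   \int\big(f^z_s(\tilde z)-\ip{\pi_s(\cdot|z)}{f^z_s}\big)\,d\pi^*(z,\tilde z),\label{tan1}\\
 \UU(m_s)-\UU(\pi_s,\nu^*)&\le
   \int\big(g_s(\theta)-\ip{\nu_s}{g_s}\big)\,d\nu^*(\theta).\label{tan2}
\end{align}

\subsection{The general case}

\begin{proof}[Proof of Theorem \ref{thm2}]
Average \eqref{tan1} and \eqref{tan2} over $s\in[0,t]$ and exchange the
integrals. Apply Lemma \ref{lem:regret} to $f^z$, for $\mu$-a.e.\ $z$, and to
$g$. This gives $\I_\pi\le LM\bar\eta+R_{d'}(\kappa t)$ and
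$\I_\nu\le LM\bar\eta+R_d(\kappa t)$.
\end{proof}

\subsection{The case of a strongly concave adversary}

\begin{proof}[Proof of Theorem \ref{thm3}]
The learner now has the rates $(\eta/K,\kappa/K)$, so the preceding argument
gives
\[
 \I_\nu\le LM\bar\eta/K+R_d(\kappa t/K).
\]
To bound $\I_\pi$, let $t_1<t_2$. Use \eqref{tan1} with $s=t_2$ and
$\pi^*=\pi_{t_1}$, and \eqref{tan2} with $s=t_1$ and $\nu^*=\nu_{t_2}$. Adding
the two inequalities and then applying \eqref{weak}, we get
\begin{align*}
 \UU(m_{t_2})-\UU(m_{t_1})
 &\ge\int\ip{\pi_{t_2}(\cdot|z)-\pi_{t_1}(\cdot|z)}{f^z_{t_2}}\,d\mu(z)
    -\ip{\nu_{t_2}-\nu_{t_1}}{g_{t_1}}\\
 &=\int_{t_1}^{t_2}\!\!\int\Big[\ip{\pi_s(\cdot|z)}{\nabla f^z_s\cdot\nabla f^z_{t_2}}
    +\kappa\Cov_{\pi_s(\cdot|z)}(f^z_s,f^z_{t_2})\Big]d\mu(z)\,ds\\
 &\qquad-\frac1K\int_{t_1}^{t_2}\Big[\eta_s\ip{\nu_s}{\nabla g_s\cdot\nabla g_{t_1}}
    +\kappa\Cov_{\nu_s}(g_s,g_{t_1})\Big]ds .
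\end{align*}
The second bracket is at most $M^2(\eta_s+\kappa)$. In the first, replacing
$f^z_{t_2}$ by $f^z_s$ makes an error of at most $(1+\kappa)LM\,\W(m_s,m_{t_2})$
and turns the covariance into a variance, which is nonnegative. Sum over a
partition of $[0,t]$ and let its mesh tend to zero. The total error vanishes by
uniform continuity of $m$, and we are left with
\[
 2M\ge\UU(m_t)-\UU(m_0)\ge
 \int_0^t\ip{\pi_s}{|\nabla_{\tilde z}\UU_\pi(m_s;\cdot)|^2}\,ds
 -\frac{M^2(\bar\eta+\kappa t)}K .
\]
By Assumption \ref{as:pl}, the integral is at least $\lambda t\,\I_\pi$. This
proves \eqref{bound3}.

For the last assertion, take
\[
 r_1=\frac\epsilon{4LM},\qquad
 K_0=\max\Big\{1,\frac{4\kappa M^2}{\lambda\epsilon}\Big\},\qquad
 t_0=\frac{4(2M+M^2r_1)}{\lambda\epsilon},
\]
and choose $r_0\in(0,\kappa]$ so that $R_d\le\epsilon/4$ on
$[\kappa/r_0,\infty)$. Each of the four terms in \eqref{bound3} is then at most
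$\epsilon/4$.
\end{proof}

\section{Conclusions}\label{sec:end}

At each data point, the adversary in \eqref{pde} runs exponential weights on
points that move by gradient ascent, and the learner does the same for the
opposite payoff. The Lipschitz dependence of \eqref{gibbs} on its inputs gives
the mean-field limit, with the quantitative bound \eqref{dob}. The denominator of
\eqref{gibbs} gives the bounds on the Nash gap. As in \cite{DE,GG}, Lemma
\ref{lem:regret} treats the motion of the points as an error. It therefore does
not explain when transport improves on reweighting alone.

\appendix

\section{Auxiliary verifications}

\subsection{Trajectories stay in the domains}\label{app:in}

This is the classical invariance argument; compare \cite{Br}. Let $f$ be a
reward. Extend $\nabla f$ to a bounded continuous field $V$ on the whole space
that is $L'$-Lipschitz in space, for some $L'$, and solve
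$\dot X_t=a_tV_t(X_t)$ with $X_0\in E$. The function $\delta(t)=\dist(X_t,E)$ is
absolutely continuous. For a.e.\ $t$, if $y\in E$ is a point nearest to $X_t$,
then as $\tau\downarrow0$
\[
 \delta(t+\tau)\le\big|X_t+\tau a_tV_t(X_t)-y-\tau a_tV_t(y)\big|+o(\tau)
 \le(1+\tau a_tL')\delta(t)+o(\tau).
\]
The first inequality holds because $V_t$ points into $E$. Thus
$\delta'\le a_tL'\delta$ a.e., and $\delta(0)=0$ gives $\delta\equiv0$.

\subsection{Formula \eqref{char} for weak solutions}\label{app:weak}

We use the usual duality argument for linear transport equations. Put
$v_s=a_s\nabla_{\tilde z}\UU_\pi(m_s;\cdot)$ and $u_s=\kappa\,\UU_\pi(m_s;\cdot)$.
Disintegrating $ds\,d\pi_s$ with respect to $(s,z)$ gives a bounded, jointly
Borel version of $c_s(z)$. For smooth $\psi$, the weak equation is
\begin{equation}\label{weakform}
 \ip{\pi_t}{\psi_t}-\ip{\pi_0}{\psi_0}=\int_0^t
 \ip{\pi_s}{\partial_s\psi_s+v_s\cdot\nabla_{\tilde z}\psi_s+(u_s-c_s)\psi_s}\,ds .
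\end{equation}
Extend and mollify $v$ and $u$, and approximate $c$ in $L^1(ds\,d\mu)$. This
provides smooth $v^j_s(z,\tilde z)$, $u^j_s(z,\tilde z)$ and $c^j_s(z)$, defined
on the whole space, with
\[
 \varepsilon_j:=\int_0^t\Big(\sup_{\Z^2}|v_s-v^j_s|+\sup_{\Z^2}|u_s-u^j_s|
 +\|c_s-c^j_s\|_{L^1(\mu)}\Big)ds\longrightarrow0,
\]
and with $u^j$, $\nabla_{\tilde z}u^j$, $c^j$ and
$\int_0^t\|\nabla_{\tilde z}v^j_s\|_\infty ds$ bounded uniformly in $j$. Let
$X^j_{s,\tau}$ be the flow of $v^j(z,\cdot)$ from time $s$ to time $\tau$. For
$\varphi\in C_c^\infty$, the function
\[
 \psi^j_s(z,\tilde z)=\varphi\big(z,X^j_{s,t}(\tilde z)\big)
 \exp\int_s^t\Big(u^j_\tau\big(z,X^j_{s,\tau}(\tilde z)\big)-c^j_\tau(z)\Big)d\tau
\]
solves $\partial_s\psi^j+v^j\cdot\nabla_{\tilde z}\psi^j+(u^j-c^j)\psi^j=0$ with
$\psi^j_t=\varphi$. Since $c^j$ does not depend on $\tilde z$, both $\psi^j$ and
$\nabla_{\tilde z}\psi^j$ are bounded uniformly in $j$. As $\pi_s\in\PP_\mu$,
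identity \eqref{weakform} gives
$\ip{\pi_t}\varphi=\ip{\pi_0}{\psi^j_0}+O(\varepsilon_j)$. By Gronwall's
inequality, $X^j_{0,\tau}\to X^z_\tau$ uniformly on $[0,t]\times\Z^2$. Hence
$\psi^j_0$ converges in $L^1(\pi_0)$ to the integrand in \eqref{char}, which
proves that formula.

\end{document}
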